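# Contracting Experts With Unknown Cost Structures When the Outcome Is Never Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal needs a forecast of a categorical event with a known prior. He can hire experts whose tests and costs are private and whose work is hidden. Braverman and Oshri showed that if the outcome is eventually observed, he can do as well as with the second-best expert in-house. We consider events whose outcome is never observed. We assume risk-neutral experts without liability limits, test results that are independent given the outcome, and decision payoffs in $[0,1]$.

For each $r\ge16$ we give a mechanism, truthful in ex post equilibrium, that earns the in-house utility of the $r$-th best expert minus $O(\sqrt{H_0\log r/r})$, where $H_0$ is the entropy of the prior. There may be any number of other experts, with arbitrarily cheap and misleading tests. With $n$ outcomes, a small constant loss is therefore attainable with $r=O(\log n\log\log n)$, and we show that $r=\Omega(\log n)$ is necessary in the worst case. For binary events, the second-best guarantee survives up to an arbitrarily small loss.

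## 1 Introduction

A principal faces a decision that depends on a categorical event $G$. Experts can learn about $G$ by running costly tests. The principal does not know which tests they have, what the tests cost, or whether they are run. Braverman and Oshri [4] solve this problem for events that are eventually observed. They sell a proper scoring rule in a second-price auction, and the principal ends up as well off as if the second-best expert worked for him directly.

Their contract is settled on the outcome. Many questions allow no such settlement: the long-run effect of a policy, the condition of a patient who will not be examined again, or the merit of a rejected proposal. An expert can then be checked only against other experts, who also have unknown costs and must themselves be checked. Moreover, an expert who is paid to agree with others will choose the test that best predicts them, and that test may be useless to the principal.

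We show that competition among experts can take the place of the outcome. The amount of competition needed is governed by the entropy of the event.

### 1.1 Connections to Prior Work

We take the model, the in-house benchmark and the forecaster's contract from [4].

Scoring one report against another is the idea of peer prediction [13]. Kong and Schoenebeck [10] organize such mechanisms around paying each agent for her mutual information with her peers. Gao, Wright and Leyton-Brown [6] point out the difficulty that arises when agents can choose among signals, since a cheap and irrelevant signal may produce more agreement than a useful one. Responses to this difficulty use additional structure. In [11] the signals form a hierarchy, which the single-task mechanism must know. In [19] the principal audits with cheap signals of his own. We have one task, and the principal has no signal and no knowledge of the available tests.

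Azrieli [2, 3] and Cai, Daskalakis and Papadimitriou [5] design contracts under which experts monitor each other when the research technologies are known. The closest work with unknown costs is by Papakonstantinou, Rogers, Gerding and Jennings [15]. They combine an auction with peer scoring to buy Gaussian estimates of a required precision. There an expert chooses how precisely to measure a given quantity. Here she also chooses what to measure, from an arbitrary private menu.

Several of our ingredients are standard:

- We use Vickrey–Clarke–Groves (VCG) payments [8], a random split of the bidders [7], and rare monitoring with large stakes (see [17]).
- Dual total correlation is due to Han [9]. Austin [1] develops its theory, including its boundedness for mixtures of product measures.
- Our sampling argument is related to the pinning lemmas of [14, 16]. Those concern a fixed family of random variables, whereas our variables are chosen by an auction and change with the sample.
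- One lower bound uses Wyner's soft covering idea [18]. Section 7 uses unbiased estimates of scores, as in [12].

The new step is to use dual total correlation as the objective of an auction, and to show that the tests it selects yield a substitute for the outcome.

### 1.2 Results

The event has $n$ outcomes and a prior $\rho_0$ of entropy $H_0\le\ln n$. Let $U_i$ be the utility the principal would get from having expert $e_i$ in-house, and let $U_{(r)}$ be the $r$-th largest of these values (zero if there are fewer than $r$ experts).

All results are for the model of Section 2. In particular, decision payoffs lie in $[0,1]$, results are independent given $G$, and experts are risk-neutral with no liability limits. No mechanism ever observes $G$. *Truthful* means that honest behavior is an exact ex post equilibrium.

**Theorem 1.1.** *For every integer $r\ge16$ there is a truthful mechanism, satisfying the experts' participation constraint, that gives the principal expected utility at least*
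$$U_{(r)}-18\sqrt{\frac{H_0\ln r}{r}}.$$

The bound does not depend on the number of experts, on their tests, or on their costs. The $r$ best experts may be a tiny minority, and their tests need not resemble one another.

The mechanism hires a random panel of experts to produce a *verdict* $G'$, which stands in for $G$. For an expert $e_i$ outside the panel, consider all her tests of cost at most $1$. Let $\theta_i$ be the largest total variation distance between the laws of $(x,G)$ and $(x,G')$, where $x$ is the result of such a test. If $\theta_i$ is small, then whichever of these tests she runs, a bounded score against the verdict is worth about the same as that score against the truth.

**Theorem 1.2.** *For every integer $m\ge2$ there is a truthful procedure, satisfying the participation constraint, that hires a random panel for an expected total payment of at most $2m$ and produces a verdict with*
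$$\mathbf E\,\bar\theta\le2\sqrt{\frac{H_0\ln m}{m}}.$$
*Here $\bar\theta$ is the average of the $m$ largest values $\theta_i$ outside the panel, padded with zeros if necessary.*

The dependence on entropy cannot be removed. The following bounds hold for every equilibrium satisfying the participation constraint, even if the principal knows all tests and costs.

**Theorem 1.3.** *Let $n\ge4$. There are instances with at most $n$ outcomes and exactly $r$ experts such that:*

*(a) For $2\le r\le\sqrt n$, we have $U_{(r)}\ge\frac1{32}\min\{1,(\ln n)/r\}$, but no mechanism gives the principal positive utility.*

*(b) For $r\ge2\ln n$, every mechanism whose equilibrium payments have absolute value at most $n^{1/4}/(250r^2)$ gives the principal at most $U_{(r)}-\frac1{20}\sqrt{(\ln n)/r}$.*

So for any fixed loss below $1/32$, the rank $r$ that can be guaranteed lies between $\Omega(\log n)$ and $O(\log n\log\log n)$.

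Finally, we ask when the original guarantee survives. Call a test *separating* if no two outcomes give the same distribution of results.

**Theorem 1.4.** *Consider instances in which every expert with $U_i>0$ attains $U_i$ with a separating test. For every $\xi\in(0,1)$ there is a mechanism, truthful and satisfying the participation constraint on these instances, that gives the principal at least $U_{(2)}-\xi$ whenever at least $n$ experts have $U_i>0$. With only $n-1$ such experts, positive utility can be impossible. For $n=2$, the guarantee $U_{(2)}-\xi$ holds on all instances.*

The main limitation is that, as usual in peer prediction, the truthful equilibrium is neither dominant nor unique. We return to this in Section 7.

## 2 Problem Definition

The outcome $G\in\{1,\dots,n\}$ has a commonly known prior $\rho_0$. Logarithms are natural, $H$ denotes entropy, $I$ denotes mutual information, and $H_0=H(G)>0$.

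The principal has a compact set $\mathcal A\subseteq[0,1]^n$ of actions. Action $a$ pays $a(g)$ in outcome $g$, but this payoff cannot be used in a contract. Let $a_\rho$ be an optimal action under belief $\rho$, and let $v_0=\langle a_{\rho_0},\rho_0\rangle$. The principal's preference curve, in the language of [4], is
$$P(\rho)=\langle a_\rho,\rho\rangle-v_0 .$$
His utility is $a(G)-v_0$ minus his payments.

There are $k$ experts $e_1,\dots,e_k$. A *test* $\mu$ has a finite set of results and gives result $y$ with probability $\mu(y\mid g)$ in outcome $g$. Expert $e_i$ privately knows her *type*, which is a finite menu $M_i$ of tests with costs $C_i(\mu)\ge0$. Every menu contains a free *null test* with a single result.

An expert runs one test, when the mechanism calls on her for a report. A combination of procedures counts as one test. Only she sees her choice and her result, and her messages go privately to the principal. Results of different experts are independent given $G$. Her in-house utility is
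$$U_i=\max_{\mu\in M_i}\big[\mathbf E\,P(\rho)-C_i(\mu)\big]\in[0,1],$$
where $\rho$ is the posterior after the test.

An expert's utility is her payment minus her cost. Payments may be negative, and they depend only on messages and the mechanism's coins. As usual with logarithmic scores, we allow a payment of $-\infty$ on reports that have probability zero in equilibrium. This is never needed if all tests are required to have positive likelihoods.

**Definition 2.1.** *Truthful property:* for every profile of types, if the other experts behave honestly, no expert gains in expectation from any combination of a false bid, a different test and a false report.

**Definition 2.2.** *Participation constraint:* every expert has nonnegative expected utility in equilibrium.

Unlike [4], we do not impose this constraint on the principal. If $U_{(r)}=0$, he may lose up to the error term of Theorem 1.1.

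## 3 Dual Total Correlation

The panel needs an objective that can be paid for without seeing $G$. For a tuple $x=(x_i)_{i\in Y}$ of random variables and another variable $s$, define
$$D(x\mid s)=H(x\mid s)-\sum_{i\in Y}H(x_i\mid x_{-i},s).$$
When $s$ is absent this is the *dual total correlation* $D(x)$. It is zero for tuples of length at most one, and appending a constant does not change it.

An example shows why it suits our purpose. Suppose $G$ consists of two independent fair bits, one relevant and one irrelevant. Each expert can either see the irrelevant bit for free or pay to see the relevant bit with noise. If each is paid her mutual information with the others, everyone can earn $\ln2$ from the irrelevant bit. In $D$ that bit is counted only once. After two experts have looked at it, $D$ can be raised only by looking at something else.

**Lemma 3.1.** *Let $s=(s_j)_{j\in R}$ and $x=(x_i)_{i\in Y}$ be results of tests run by distinct experts. For $Z\subseteq Y$ put $J(Z)=I(x_Z;G\mid s)$. Then:*

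*(a) $D(s)=H(s_{-i})-\sum_{j\ne i}H(s_j\mid s_{-j})$ for every $i\in R$.*

*(b) $D(s,x)\ge D(s)+D(x\mid s)$.*

*(c) $D(x\mid s)=J(Y)-\sum_{i\in Y}\big[J(Y)-J(Y\setminus i)\big]\le H_0$.*

*Proof.* Part (a) follows from $H(s)-H(s_i\mid s_{-i})=H(s_{-i})$. For (b), write
$$D(s,x)=H(s)-\sum_{j\in R}H(s_j\mid s_{-j},x)+D(x\mid s)$$
and use $H(s_j\mid s_{-j},x)\le H(s_j\mid s_{-j})$.

For (c), independence given $G$ yields
$$H(x\mid s)=J(Y)+\sum_iH(x_i\mid G),\qquad H(x_i\mid x_{-i},s)=I(x_i;G\mid x_{-i},s)+H(x_i\mid G).$$
By the chain rule, $I(x_i;G\mid x_{-i},s)=J(Y)-J(Y\setminus i)$, which gives the identity. These differences are nonnegative and $J(Y)\le H_0$, which gives the bound. ∎

For a finite set $T$, let $T_\eta$ contain each element independently with probability $\eta$. For any set function $J$ we have Russo's formula
$$\eta\,\frac{d}{d\eta}\mathbf E\,J(T_\eta)=\mathbf E\sum_{i\in T_\eta}\big[J(T_\eta)-J(T_\eta\setminus i)\big].\tag{1}$$
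It holds because the expectation is affine in each element's inclusion probability.

The next lemma says that if many experts know something about $G$ beyond $s$, then random groups of them have substantial dual total correlation given $s$.

**Lemma 3.2.** *Let $s$ and $(x_i)_{i\in T}$ be results of tests run by distinct experts. Then*
$$\sum_{i\in T}I(x_i;G\mid s)\le2H_0+\int_0^{1/2}\frac{\mathbf E\,D(x_{T_\eta}\mid s)}{\eta^2}\,d\eta,$$
*where the expectation is over the set $T_\eta$.*

*Proof.* Let $J(Z)=I(x_Z;G\mid s)$ and $\psi(\eta)=\mathbf E\,J(T_\eta)$. The polynomial $\psi$ has $\psi(0)=0$, and $\psi'(0)$ is the left side of the claim. By Lemma 3.1(c) and (1),
$$\mathbf E\,D(x_{T_\eta}\mid s)=\psi(\eta)-\eta\psi'(\eta)=-\eta^2\,\big(\psi(\eta)/\eta\big)'.$$
So the integral equals $\psi'(0)-2\psi(1/2)$. Finally, $\psi(1/2)\le H_0$. ∎

## 4 Contract Description

We use one contract for the panel and another for the expert who makes the forecast. The panel is *convened* with a fixed probability $\delta>0$, independently of everything else. If it is not convened, its members do no research and receive nothing.

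### 4.1 The Panel's Contract

Fix $\lambda>0$. For a set $R$ of experts define
$$F(R)=\max_{\mu\in\prod_{j\in R}M_j}\Big[\lambda D(s)-\sum_{j\in R}C_j(\mu_j)\Big],$$
where $s$ is the tuple of results of the tests $\mu$. Because null tests are available, $F$ is nondecreasing in $R$. With Lemma 3.1(c) this gives
$$0\le F(R)\le\lambda H_0 .$$

The contract for a panel $R$ is as follows.

1. Each member announces her menu and costs. Using the announcements, the principal selects a maximizer $\mu$ in the definition of $F(R)$, breaking ties by a fixed rule. Let $p$ be the joint law of $(G,s)$ under these announced tests.
2. If the panel is convened, member $i$ is asked to run $\mu_i$, and she reports a result $\hat s_i$.
3. Member $i$ is then paid
$$t_i=\lambda\Big[H_p(s_{-i})+\sum_{j\ne i}\ln p(\hat s_j\mid\hat s_{-j})\Big]-\sum_{j\ne i}C_j(\mu_j)-F(R\setminus i).$$
4. The verdict $G'$ is drawn from the posterior $p(\,\cdot\mid\hat s)$ on outcomes.

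All terms of $t_i$ are computed from announcements and reports. A distribution conditioned on an event of probability zero is taken to be uniform.

**Lemma 4.1.** *Suppose the other members are honest. Whatever member $i$ does, her expected utility given that the panel is convened is at most $F(R)-F(R\setminus i)$. Honest behavior attains this amount, which is nonnegative.*

*Proof.* We may condition on her private coins. Whatever she announces, each other member $j$ is assigned a test $\mu_j$ from her true menu, runs it, and reports the result $s_j$. Hence $H_p(s_{-i})$, the costs $C_j(\mu_j)$ and $F(R\setminus i)$ all take their true values.

Suppose she runs $\nu\in M_i$, sees $x$, and reports a function of $x$. For $j\ne i$, the distribution $p(\,\cdot\mid\hat s_{-j})$ is a forecast of $s_j$ that depends only on $x$ and on the results $s_{-ij}$ of the remaining members. The logarithmic score is proper, so
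$$\mathbf E\ln p(s_j\mid\hat s_{-j})\le-H(s_j\mid x,s_{-ij}).$$
By Lemma 3.1(a), her expected utility is at most
$$\lambda D(x,s_{-i})-C_i(\nu)-\sum_{j\ne i}C_j(\mu_j)-F(R\setminus i)\le F(R)-F(R\setminus i).$$
The last step holds because $(\nu,\mu_{-i})$ is a profile of truly available tests. If she is honest, every inequality is an equality. ∎

### 4.2 The Forecaster's Contract

This is the contract of [4] with the verdict in place of the outcome, scaled up to allow for rare audits. At price $\beta$ it is as follows.

1. The forecaster pays $\beta$, runs a test of her choice, and reports a belief $\rho$.
2. If the panel is then convened, she receives $(a_\rho(G')-v_0)/\delta$.
3. After all reports are in, the principal takes action $a_\rho$.

Assume the panel is honest, so that $G'$ has law $\rho_0$. The forecaster's expected receipt in step 2 is $\mathbf E\,a_\rho(G')-v_0$. She maximizes it by reporting her posterior $\rho'$ about $G'$. So the contract is worth
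$$U_i'=\max_{\mu\in M_i}\big[\mathbf E\,P(\rho')-C_i(\mu)\big]\in[0,1]$$
to an expert $e_i$ outside the panel, before she pays the price.

**Lemma 4.2.** *We have $|U_i'-U_i|\le\theta_i$. If $e_i$ holds the contract at price $\beta$ and behaves optimally, then the principal's expected utility before paying the panel is at least $\beta-\theta_i$.*

*Proof.* A test costing more than $1$ is worse than the null test in the definitions of both $U_i$ and $U_i'$. Call a test of cost at most $1$, together with a report $\rho(x)$ for each result $x$, a *plan*. For a plan put
$$V=\mathbf E\,a_{\rho(x)}(G)-v_0,\qquad V'=\mathbf E\,a_{\rho(x)}(G')-v_0 .$$
Payoffs lie in $[0,1]$, so $|V-V'|\le\theta_i$. Now $U_i$ and $U_i'$ are the maxima over plans of $V$ minus cost and of $V'$ minus cost, respectively. This proves the first claim. Under the plan she chooses, the principal gets $V-V'+\beta\ge\beta-\theta_i$. ∎

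To control $\theta_i$, observe that $G'$ is independent of $x$ given the panel's results $s$, and has the same conditional law as $G$ given $s$. So the relative entropy of the law of $(x,s,G)$ with respect to that of $(x,s,G')$ is $I(x;G\mid s)$. Let $\Delta_i$ be the maximum of $I(x;G\mid s)$ over the tests of $e_i$ that cost at most $1$. Pinsker's inequality gives
$$\theta_i\le\sqrt{\Delta_i/2}.\tag{2}$$
For an empty panel we have $U_i'=0$ and $\Delta_i\le H_0$. Lemma 4.2 and (2) therefore also show that
$$U_i\le\sqrt{H_0/2}.\tag{3}$$

## 5 Mechanism

A second-price auction for the forecaster's contract would not be safe. The highest bidder may be the one expert who can predict the panel's mistakes. We therefore choose the forecaster at random from a shortlist.

Fix an integer $m\ge2$ and set
$$\lambda=\frac m{H_0},\qquad\varepsilon=\sqrt{\frac{H_0\ln m}{m}},\qquad\delta=\min\Big\{1,\frac{\varepsilon}{4m}\Big\}.$$
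The mechanism is as follows.

1. Draw $q$ uniformly from $[0,1/2]$. Put each expert on the panel $R$ independently with probability $q$.
2. The panel members announce their types under the contract of Section 4.1. The selected tests are published.
3. Every other expert submits a bid in $[0,1]$. An honest expert bids $U_i'$. Add $2m$ fictitious bidders who have only the null test and bid $0$.
4. Shortlist the $m$ highest bidders, breaking ties in a fixed order. Choose one of them uniformly at random. She receives the contract of Section 4.2, with $\beta$ equal to the $(m+1)$-st highest bid.
5. After she reports, convene the panel with probability $\delta$ and settle the contracts.

If a fictitious bidder is chosen, then $\beta=0$. In that case the principal hires no forecaster and takes action $a_{\rho_0}$. The panel is still convened with probability $\delta$.

We first analyze the panel. The procedure of Theorem 1.2 consists of steps 1 and 2, with the panel always convened.

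*Proof of Theorem 1.2.* Truthfulness and participation follow from Lemma 4.1. For $u\in[0,1]$, let $f(u)$ be the expectation of $F$ on a set containing each expert independently with probability $u$. The function $f$ is nondecreasing, and $0\le f\le\lambda H_0=m$.

*Payments.* By Lemma 4.1, the expected total payment given $R$ is
$$\sum_{i\in R}C_i(\mu_i)+\sum_{i\in R}\big[F(R)-F(R\setminus i)\big].$$
Since $F(R)\ge0$, the first sum is at most $\lambda D(s)\le m$. By (1), the second has expectation
$$2\int_0^{1/2}qf'(q)\,dq\le f(1/2)\le m .$$
So the expected total payment is at most $2m$.

*Accuracy.* Given $R$, let $T$ consist of the $m$ outside experts with the largest $\Delta_i$, or of all outside experts if there are fewer. For $i\in T$, let $x_i$ be the result of a test attaining $\Delta_i$. These tests are used only in the analysis.

Fix $\eta\in(0,1/2]$. One option for the enlarged panel $R\cup T_\eta$ is to keep the tests selected for $R$ and add these tests, each of which costs at most $1$. By Lemma 3.1(b),
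$$F(R\cup T_\eta)\ge F(R)+\lambda D(x_{T_\eta}\mid s)-|T_\eta|.\tag{4}$$

A sample at rate $q+\eta$ is obtained from $R$ by adding each outside expert independently with probability $\eta/(1-q)$, which lies in $[\eta,1]$. Since $F$ is monotone, the expectation of $F(R\cup T_\eta)$ given $q$ is at most $f(q+\eta)$. Averaging over $q$,
$$\mathbf E\big[F(R\cup T_\eta)-F(R)\big]\le2\int_0^{1/2}\big[f(q+\eta)-f(q)\big]dq\le2\int_{1/2}^{1/2+\eta}f(u)\,du\le2m\eta .$$
Combine this with (4) and $\mathbf E|T_\eta|\le m\eta$, and divide by $\lambda$. With the expectation now over $q$, $R$ and $T_\eta$, we obtain
$$\mathbf E\,D(x_{T_\eta}\mid s)\le3H_0\,\eta.\tag{5}$$

Also, $D(x_{T_\eta}\mid s)$ is at most $H_0$, and it vanishes unless $|T_\eta|\ge2$. Hence
$$\mathbf E\,D(x_{T_\eta}\mid s)\le H_0\,m^2\eta^2/2.\tag{6}$$

Apply Lemma 3.2 for each $R$ and take expectations. Use (6) for $\eta\le1/m^2$ and (5) for larger $\eta$. This gives
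$$\mathbf E\sum_{i\in T}\Delta_i\le2H_0+\frac{H_0}2+3H_0\ln\frac{m^2}2\le7H_0\ln m,$$
where the last step uses $5/2-3\ln2<\ln2\le\ln m$.

By (2) and the Cauchy–Schwarz inequality, $\bar\theta\le\big(\sum_{i\in T}\Delta_i/(2m)\big)^{1/2}$. Jensen's inequality now yields $\mathbf E\,\bar\theta\le\sqrt{7/2}\;\varepsilon\le2\varepsilon$. ∎

*Proof of Theorem 1.1.* Run the mechanism with $m=\lfloor r/8\rfloor\ge2$.

*Incentives.* Experts cannot influence their roles. A panel member cannot influence whether the panel is convened, and she learns nothing about $G$ from the forecaster. So Lemma 4.1 gives both truthfulness and participation for her.

An outside expert $e_i$ has no effect on the panel, so the contract is worth $U_i'$ to her whatever she bids. Let $b$ be the $m$-th highest of the other bids. If she is shortlisted, the price is $b$ and her best expected utility is $(U_i'-b)/m$. Otherwise she gets $0$. She is shortlisted if she bids above $b$, and is not if she bids below $b$. Thus bidding $U_i'$ is optimal and gives nonnegative utility.

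*The price.* Fix $R$. Let $W$ be the $2m$-th largest in-house utility among the bidders, counting the fictitious ones with $U_i=\theta_i=0$. At most $m-1$ bidders have $\theta_i>\bar\theta$. So at least $m+1$ bidders have both $U_i\ge W$ and $\theta_i\le\bar\theta$. By Lemma 4.2 each of them bids at least $W-\bar\theta$. Hence $\beta\ge W-\bar\theta$.

*The principal's utility.* The average of $\theta_i$ over the shortlist is at most $\bar\theta$. By Lemma 4.2, the principal's expected utility given $R$, before paying the panel, is at least
$$\beta-\bar\theta\ge W-2\bar\theta .$$

We next compare $W$ with $U_{(r)}$. If $k\ge r$, then given $q$, each of the $8m$ best experts is a bidder independently with probability at least $1/2$. By Hoeffding's inequality, fewer than $2m$ of them are bidders with probability at most $e^{-m}$. Outside that event $W\ge U_{(r)}$, and always $W\ge0$. With (3) we get
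$$\mathbf E\,W\ge U_{(r)}-e^{-m}\sqrt{H_0/2}\ge U_{(r)}-\varepsilon/2,$$
because $2me^{-2m}\le\ln m$ for $m\ge2$. If $k<r$, the same bound is trivial.

By Theorem 1.2, $\mathbf E\,\bar\theta\le2\varepsilon$, and the panel costs at most $2m\delta\le\varepsilon/2$ in expectation. The principal's expected utility is therefore at least
$$U_{(r)}-\varepsilon/2-4\varepsilon-\varepsilon/2=U_{(r)}-5\varepsilon .$$
Since $r/12\le m\le r$, we have $5\varepsilon\le18\sqrt{H_0\ln r/r}$. ∎

## 6 Lower Bounds and Maximum Risk

An expert whose result is independent of all the others can replace her test by a coin toss without being detected. Our lower bounds fit many such experts into a small outcome space.

Take functions $z_1,\dots,z_r$ from outcomes to $[-1,1]$ with $\mathbf E\,z_i(G)=0$ and $\mathbf E\,z_i(G)^2>0$, and take $\gamma\in(0,1]$. Expert $e_i$ has one non-null test. Its result $x_i\in\{-1,1\}$ and its cost $c_i$ are given by
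$$\Pr[x_i=y\mid G=g]=\frac{1+\gamma yz_i(g)}2,\qquad c_i=\frac\gamma4\,\mathbf E\,z_i(G)^2 .$$
The actions are $a_{i,y}(g)=(1+yz_i(g))/2$ for $i\le r$ and $y=\pm1$, so $v_0=1/2$. Taking action $a_{i,x_i}$ gains $\frac\gamma2\mathbf E\,z_i(G)^2=2c_i$ over $v_0$. Hence $U_i\ge c_i$.

**Lemma 6.1.** *Consider any mechanism for this instance, with any finite number of rounds, and any equilibrium satisfying the participation constraint.*

*(a) If $x=(x_1,\dots,x_r)$ is uniform on $\{-1,1\}^r$, the principal's expected utility is at most $0$.*

*(b) If $x$ has full support and is within total variation distance $\tau$ of uniform, and equilibrium payments have absolute value at most $B$, his expected utility is at most $4B\tau\sum_i1/c_i$.*

*Proof.* Draw all the potential results $x$ in advance. The equilibrium play is a function of $x$ and of coins that are independent of $(G,x)$. Let $\pi_i$ be the probability that $e_i$ runs her non-null test.

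She can deviate by tossing a fair coin $\tilde x_i$ whenever she would have run it, and continuing as though the coin were her result. This saves $c_i\pi_i$. The messages and payments are then those of the equilibrium play with $x$ replaced by $(\tilde x_i,x_{-i})$.

In case (a) the two tuples have the same law. Her expected payment is unchanged, so $\pi_i=0$. In case (b) both laws are within $\tau$ of uniform, and so within $2\tau$ of each other. By full support, her payment is still bounded by $B$ almost surely. Her expected payment changes by at most $4B\tau$, so $\pi_i\le4B\tau/c_i$.

The event that nobody runs a non-null test depends only on the coins, and on that event so does the principal's action. Therefore $\mathbf E\,a(G)-v_0\le\sum_i\pi_i$. Expected payments are nonnegative by the participation constraint, and both claims follow. ∎

*Proof of Theorem 1.3.* (a) Let $d=\min\{r,\lfloor\frac12\log_2n\rfloor\}$ and $L=\lceil r/d\rceil$. The outcome is a uniform pair $(K,b)\in\{1,\dots,L\}\times\{-1,1\}^d$. There are $L2^d\le r\sqrt n\le n$ outcomes.

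Give the experts distinct labels $(j,\ell)$ with $j\le L$ and $\ell\le d$. Set $\gamma=1$ and $z_{(j,\ell)}=b_\ell\,\mathbf 1[K=j]$. Given $K$, the results are independent fair signs, so Lemma 6.1(a) applies. Since $d\ge\min\{r,\frac14\ln n\}$,
$$U_i\ge\frac1{4L}\ge\frac d{8r}\ge\frac1{32}\min\Big\{1,\frac{\ln n}r\Big\}.$$

(b) Let $N=\lfloor n/2\rfloor$ and $\gamma^2=(\ln N)/(2r)\le1/4$. Begin with $N$ equally likely outcomes, and choose the values $z_i(g)$ as independent fair signs. The $\chi^2$ divergence of the law of $x$ from uniform is
$$\frac1{N^2}\sum_{g,h}\prod_{i=1}^r\big(1+\gamma^2z_i(g)z_i(h)\big)-1 .$$
Its expectation over the signs is $((1+\gamma^2)^r-1)/N\le N^{-1/2}$. Fix signs that meet this bound. By the Cauchy–Schwarz inequality, $x$ is then within $\tau=\frac12N^{-1/4}$ of uniform.

Now add $N$ more outcomes carrying the vectors $-z(g)$, and make all $2N$ outcomes equally likely. Each $z_i$ then has mean zero. The law of $x$ is averaged with its reflection, so it stays within $\tau$ of uniform. It has full support because $\gamma<1$.

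Here $U_i\ge c_i=\gamma/4$. By Lemma 6.1(b), the principal gets at most $8BrN^{-1/4}/\gamma$. This is at most $\gamma/8$ whenever
$$B\le\frac{N^{1/4}\ln N}{128r^2}.$$
The assumed bound on payments implies this, since $N\ge n/3$ and $N\ge2$. Finally, $\ln N\ge0.4\ln n$ for $n\ge4$, so the loss is at least $\gamma/8\ge\frac1{20}\sqrt{(\ln n)/r}$. ∎

We can compare part (b) with the risk that our mechanism imposes on the same instance. There $H_0\ge1$, so $\lambda\le r$ and $1/\delta=O(r^{3/2})$. Every conditional probability appearing in $t_i$ is at least $1/4$. All payments are therefore $O(r^2)$.

Consequently there is an absolute constant $c>0$ such that our mechanism respects the payment limit of part (b) on that instance whenever $\max\{16,2\ln n\}\le r\le cn^{1/16}$. In this range, the loss in Theorem 1.1 is optimal up to a factor $O(\sqrt{\log r})$ among mechanisms that respect the limit there.

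## 7 Discussion

Theorem 1.1 needs roughly $\log n$ good experts and has a small loss. With $n$ useful experts whose tests are separating, the loss can be made arbitrarily small and the benchmark returns to the second-best expert.

**Lemma 7.1.** *Given the results of $n-1$ known separating tests run by distinct experts, one can compute numbers $Z_1,\dots,Z_n$ with $\mathbf E[Z_g\mid G]=\mathbf 1[G=g]$.*

*Proof.* Fix $g$, and assign a different test to each outcome $h\ne g$. If $h$ is assigned test $\mu$ with result $x$, choose $y$ with $\mu(y\mid g)\ne\mu(y\mid h)$ and form
$$\frac{\mathbf 1[x=y]-\mu(y\mid h)}{\mu(y\mid g)-\mu(y\mid h)}.$$
This has conditional mean $1$ in outcome $g$ and $0$ in outcome $h$. Let $Z_g$ be the product of these $n-1$ factors. They are independent given $G$, so their conditional means multiply. ∎

*Proof of Theorem 1.4.* Let $\delta=\xi/k$ and use the following mechanism.

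1. Each expert submits a bid in $[0,1]$. If it is positive, she also announces a separating test. An honest expert bids $U_i$ and announces a test attaining it. If fewer than $n$ bids are positive, the principal takes action $a_{\rho_0}$ and stops.
2. The highest bidder wins and pays $1-\delta$ times the second-highest bid. She runs her test and reports its result and her belief.
3. With probability $\delta$, all other positive bidders also run their tests and report results and beliefs. For each positive bidder $i$, with reported belief $\rho_i$, compute $Z^i$ by Lemma 7.1 from the reports of $n-1$ other positive bidders. Put $S_i=\sum_gZ_g^i\,(a_{\rho_i}(g)-v_0)$. The winner receives $S_i/\delta$, and each other positive bidder receives $S_i$.
4. The principal takes the optimal action for the winner's reported belief.

Suppose all experts other than $e_i$ are honest. If fewer than $n-1$ of them make positive bids, she gets $0$ whatever she does. Otherwise $Z^i$ is independent of her result given $G$. So, given that the audit occurs, $\mathbf E\,S_i=\mathbf E\,a_{\rho_i}(G)-v_0$.

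Her announced test and reported result do not enter her own payment. Running a test that attains $U_i$ and reporting her posterior is therefore optimal. Let $b$ be the highest other bid. She can get $U_i-(1-\delta)b$ by winning, $\delta U_i$ by losing with a positive bid, and $0$ by bidding zero. The first two amounts differ by $(1-\delta)(U_i-b)$. So bidding $U_i$ is optimal and gives nonnegative utility.

If at least $n$ experts have $U_i>0$, the winner's expected receipt equals the principal's expected gain from her forecast. Each loser receives at most $\delta$ in expectation. The principal is left with at least
$$(1-\delta)U_{(2)}-\delta(k-1)\ge U_{(2)}-\xi .$$

For $n=2$, a test that is not separating is uninformative, so every instance satisfies the hypothesis. If fewer than two experts have $U_i>0$, then $U_{(2)}=0$ and the principal gets $0$.

It remains to show that $n-1$ experts may not suffice. For $1\le g\le n$ and $1\le i\le n-1$, put
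$$\rho_0(g)=\frac{\prod_{j=1}^{n-1}(g-j-\frac12)}{\prod_{h\ne g}(g-h)},\qquad z_i(g)=\frac1{2(g-i-\frac12)} .$$
The numerator and denominator of $\rho_0(g)$ each have $n-g$ negative factors, so $\rho_0(g)>0$. Each $z_i$ is injective and takes values in $[-1,1]$.

For a polynomial $Q(t)$ of degree at most $n-1$, Lagrange interpolation shows that $\sum_gQ(g)/\prod_{h\ne g}(g-h)$ is the coefficient of $t^{n-1}$ in $Q$. Apply this to $Q(t)=\prod_{j\notin Y}(t-j-\frac12)$ for $Y\subseteq\{1,\dots,n-1\}$. Taking $Y$ empty shows that $\rho_0$ sums to $1$. Taking $Y$ nonempty gives $\mathbf E\prod_{i\in Y}z_i(G)=0$.

Use these functions in the construction of Section 6 with $\gamma=1$. The $n-1$ tests are separating, and every $U_i$ is positive. Every nonempty product of distinct results has mean zero, so the results are independent fair signs. By Lemma 6.1(a), the principal's utility is at most $0$. ∎

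We close with two remarks on the assumptions.

First, dominant strategies are out of reach once the outcome is unobserved. If all other experts report without testing, then a costly test can be replaced by a simulated result at no loss in pay. Our mechanisms also have equilibria in which nobody does research, and an expert may be indifferent among several reports. We make no claim about equilibrium selection, for which [6] gives general obstacles.

Second, independence given $G$ is a mild restriction here, because $G$ never has to be observed. If experts share a source of error, that source can be made part of $G$, provided its joint law with the event is common knowledge. Theorem 1.1 then holds with the entropy of the enlarged outcome.

## 8 Future Work

A factor of $\sqrt{\log r}$ separates Theorem 1.1 from Theorem 1.3(b). It comes from integrating (5) over all sampling rates, and we do not know whether it is necessary. With unrestricted payments the gap is larger, since our lower bound is then of order $(\log n)/r$.

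The panel's expected total payment is bounded, but we have no bound on its realized payments that holds on all instances. Experts with limited funds would need a bounded substitute for the logarithmic scores in $t_i$.

Finally, panel members describe their entire menus, and the principal must maximize dual total correlation exactly. We give no efficient algorithm for this. It would be useful to find a panel that, like the auction of [4], needs only a single number from each expert before the research begins.
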